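# THE STRUCTURE OF OPTIMAL PERFORATIONS FOR THE PLANAR HELMHOLTZ EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many small Dirichlet holes act in the limit as a measure, which may describe solid metal, a fence of holes along a curve, or a cloud of holes filling a region. We ask whether a cloud can be optimal in an interior design region of a lossless planar waveguide. The frequency is fixed, and the cost is a $C^2$ function of the boundary values of finitely many fields. Suppose that a locally optimal measure gives a well-posed problem and that its topological gradient is not identically zero. We prove that, outside the set where all the fields vanish, this measure is carried by countably many Lipschitz curves. No regularity of the measure is assumed. An example shows that a fence can be the unique optimum.

**Key words.** topological gradient, Helmholtz equation, relaxed Dirichlet problem, second-order optimality conditions, rectifiability, unique continuation

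**AMS subject classifications.** 49Q10, 49Q12, 49K20, 35J05, 35B60, 78A50

## 1. Introduction.

A topological optimization algorithm improves a domain by inserting small holes. For the planar Helmholtz equation, Samet, Amstutz, and Masmoudi [16] proved that a Dirichlet hole of radius $\varepsilon$ at $x$ changes the cost by

$$\frac{2\pi}{|\log\varepsilon|}\,\big(g(x)+o(1)\big),\qquad g=\Re(u\bar p),$$

where $u$ is the state and $p$ the adjoint state. They designed waveguide junctions by repeatedly adding metal where $g$ has the favorable sign.

When the number of holes is unlimited, the possible limits are the equations

$$-\Delta u+\mu u=k^2u, \tag{1.1}$$

where $\mu$ is a nonnegative, possibly infinite measure [6, 8]. Solid metal corresponds to $\mu=\infty$, a fence of holes to a measure on a curve, and a homogenized cloud of holes to a measure with an area density. Buttazzo and Dal Maso [5] showed that clouds can be optimal for the Poisson equation, with a cost integrated over the design region. In a waveguide, the cost sees the fields only on the boundary. Can a cloud of holes be the best way to build a waveguide component?

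The first-order condition leaves this open. It says that $g=0$ on the cloud, which only requires $u$ and $p$ to be in phase quadrature there. In this paper we use the second-order condition, which involves the kernel

$$\kappa(x,y)=\frac12\sum_{l=1}^n\Re\big(u_l(x)\bar p_l(y)+u_l(y)\bar p_l(x)\big). \tag{1.2}$$

Here $n$ excitations are allowed, and $g(x)=\kappa(x,x)$. We take $k$ real and the design region compactly contained in the waveguide. Our main result, Theorem 3.8, is the following.

*If $\mu$ is locally optimal, the state problem is well posed, and $\kappa\not\equiv0$, then the part of $\mu$ on which some $u_l$ is nonzero is carried by countably many Lipschitz curves.*

Where all the $u_l$ vanish, the metal can be made solid without changing them. Such an optimum is therefore made of solid metal and of measures on curves. Clouds are excluded, and so are purely unrectifiable sets of any dimension. The condition on $\kappa$ cannot be removed. It holds automatically for a single excitation when a nonzero transmitted power is maximized and part of the absorbing boundary is neither excited nor observed.

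The closest results that we know concern bounded potentials and state that optimal ones take extreme values. They include the work of Osting and Weinstein [14] on resonances, of Buttazzo, Casado-Díaz, and Maestre [4] on elliptic control, and of Mazari, Nadin, and Privat [12], who test the second variation with oscillating perturbations. The argument of [12] relies on positivity properties that are absent here. We know of no earlier rectifiability theorem for optimal relaxed Dirichlet designs. The idea of restricting the support of an optimal measure by testing a few of its points is familiar from optimal transport [13] and from interaction energies [2].

The proof needs strong unique continuation for (1.1) with an arbitrary measure. In the plane, this property is known for potentials in $L^s$, $s>1$ (see [1]), and it fails for general $L^1$ potentials [10]. We prove it for global solutions of a well-posed design, at the points not shielded from the exterior by solid metal.

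The optimality conditions are derived in section 2 and the structure theorem in section 3. Two examples are given in section 4. The appendix contains an existence result and the proofs of three local estimates.

## 2. A second-order adjoint method.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Its boundary $\Gamma$ consists of a nonempty relatively open part $\Gamma_1$ (the ports and the absorbing boundary) and a metallic wall $\Gamma_0=\Gamma\setminus\Gamma_1$. Let $k>0$, and let $\beta>0$ be piecewise constant on $\Gamma_1$. The design region $D\subset\Omega$ is the closure of a smooth simply connected domain. We fix another smooth simply connected domain $O$ with $D\subset O\Subset\Omega$.

A *design* is a Borel measure $\mu$ with values in $[0,\infty]$ that vanishes outside $D$ and on sets of zero capacity. An ordinary obstacle $K\subset D$ corresponds to the design $\infty_K$, which is infinite on the sets meeting $K$ in positive capacity and zero on the others. Sobolev functions are identified with their quasi-continuous representatives, and "q.e." means outside a set of zero capacity. We set

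$$\mathcal V_\mu=\{v\in H^1(\Omega)\cap L^2_\mu:\ v=0\text{ on }\Gamma_0\},$$

$$a_\mu(u,v)=\int_\Omega(\nabla u\cdot\nabla v-k^2uv)\,dx+\int uv\,d\mu-\mathrm i\int_{\Gamma_1}\beta uv .$$

This form and all duality brackets are bilinear.

*Hypothesis 1.* If $u\in\mathcal V_\mu$ and $a_\mu(u,\cdot)=0$, then $u=0$.

By the Fredholm alternative, the equation $a_\mu(Rf,v)=\langle f,v\rangle$ then defines a bounded operator $R:\mathcal V_\mu'\to\mathcal V_\mu$. It satisfies $\langle f_1,Rf_2\rangle=\langle f_2,Rf_1\rangle$. For real $f_1,f_2$, testing each equation with the conjugate of the other solution gives

$$\Im\langle f_1,Rf_2\rangle=\int_{\Gamma_1}\beta\,Rf_1\,\overline{Rf_2}. \tag{2.1}$$

Given $h_1,\dots,h_n\in H^{-1/2}(\Gamma)$, the states are $u_l=Rh_l$. The cost is $j(\mu)=J(u_1,\dots,u_n)$, where $J:H^{1/2}(\Gamma)^n\to\mathbb R$ is of class $C^2$ in the real sense. We write $DJ(u)v=\Re\sum_l\langle F_l,v_l\rangle$, define the adjoint states by $\bar p_l=-RF_l$, and define $\kappa$ by (1.2).

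*Hypothesis 2.* For every bounded real Borel function $f$, the function $t\mapsto j((1+tf)\mu)$ has a local minimum at $t=0$.

*Hypothesis 3.* The kernel $\kappa$ is not identically zero on $\Omega\times\Omega$.

Hypothesis 3 holds in particular when $g\not\equiv0$.

We say that $v$ solves $-\Delta v+\mu v=f$ in an open set $\omega$ if $v\in H^1(\omega)\cap L^2_\mu$ and the equation holds against test functions in $H^1_0(\omega)\cap L^2_\mu$. Suppose that $v$ is real and that $f$ is a measure with $|f|\in H^{-1}(\omega)$. Testing with $\varphi\min(v^+/\eta,1)$, where $0\le\varphi\in C_c^\infty(\omega)$, and letting $\eta\to0$ gives Kato's inequality

$$-\Delta v^++v^+\mu\le 1_{\{v>0\}}f\quad\text{in }\mathcal D'(\omega). \tag{2.2}$$

It implies the maximum principle for $-\Delta+\mu$. A real solution of (1.1) in $\omega$ is called a *wave* in $\omega$. By (2.2), waves satisfy $-\Delta|v|\le k^2|v|$. Hence, for concentric discs in $\omega$,

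$$\sup_{B_t}|v|\le C\operatorname{avg}_{B_{2t}}|v|, \tag{2.3}$$

where avg denotes the mean value. For the same reason, $R$ is bounded from $L^2(\Omega)$ and from $H^{-1/2}(\Gamma)$ into $L^\infty(O)$.

Let $\mathcal U$ be the space of waves spanned by the real and imaginary parts of the $u_l$ and $p_l$. In a basis $(v_b)$ of $\mathcal U$,

$$\kappa(x,y)=\sum_{b,c}A_{bc}v_b(x)v_c(y),$$

with $A$ real and symmetric. A *variation* is an expression $\sigma=f\mu$ with $f$ real, bounded, and Borel. For variations we define

$$\mathcal E(\sigma,\sigma')=\sum_{b,c}A_{bc}\,\Re\langle v_b\sigma,R(v_c\sigma')\rangle,\qquad [\sigma]=\max_b\,\sup_z\Big|\int v_bz\,d\sigma\Big|,$$

where $z$ ranges over the waves in $O$ with $|z|\le1$. The form $\mathcal E$ is symmetric and independent of the basis.

**PROPOSITION 2.1.** *Under Hypotheses 1 and 2, $g=0$ $\mu$-a.e., and there is a constant $C$ such that*

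$$\mathcal E(\sigma,\sigma)\le C[\sigma]^2\quad\text{for every variation }\sigma. \tag{2.4}$$

*Proof.* The states of $\mu+t\sigma$ are

$$u_l-tR(u_l\sigma)+t^2R\big(R(u_l\sigma)\sigma\big)+O(t^3).$$

Since $\langle F_l,Rf\rangle=-\langle f,\bar p_l\rangle$, the first derivative of the cost is $\int g\,d\sigma$. It vanishes for every $\sigma$, so $g=0$ $\mu$-a.e. The second derivative is nonnegative, so

$$\sum_l\Re\langle\bar p_l\sigma,R(u_l\sigma)\rangle\le C\sum_b\|R(v_b\sigma)\|^2_{H^{1/2}(\Gamma)}.$$

Split $u_l$ and $p_l$ into real and imaginary parts. The left side becomes $\mathcal E(\sigma,\sigma)$ plus a combination of the terms $\Im\langle v_b\sigma,R(v_c\sigma)\rangle$. By (2.1), these terms are bounded by a multiple of the right side. Finally, $\langle h,R(v_b\sigma)\rangle=\int v_b\,Rh\,d\sigma$ for $h\in H^{-1/2}(\Gamma)$, which gives $\|R(v_b\sigma)\|_{H^{1/2}(\Gamma)}\le C[\sigma]$. □

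## 3. The structure of an optimal waveguide.

Hypotheses 1–3 are assumed in this section. We show that (2.4) fails if the design approaches one of its points from every direction.

### 3.1. The localization.

Let $w_0$ and $w$ solve

$$-\Delta w_0+\mu w_0=0,\qquad-\Delta w+\mu w=1\quad\text{in }O,\qquad w_0=w=1\text{ on }\partial O.$$

Then $0\le w_0\le w\le C$, and $w$ is smooth and positive outside $D$. As in Dal Maso and Garroni [7], we control $\mu$ through a finite measure, here

$$\nu=\Delta w+2.$$

By (2.2), $\nu\ge dx+w\mu$. Outside $D$ we have $\nu=dx$. Since $w$ is bounded, so is the logarithmic potential of $\nu$.

**LEMMA 3.1.** *Let $v$ be a real solution of $-\Delta v+\mu v=f$ in a Lipschitz open set $\omega\subset O$. Suppose that $|f|\le S$ in $\omega$ and $|v|\le Sw$ on $\partial\omega$, for a constant $S$. Then $|v|\le Sw$ and $|\Delta v|\le S\nu$ in $\omega$.*

*Proof.* The maximum principle gives $Sw\pm v\ge0$. Then (2.2) gives $-\Delta(Sw\pm v)\le2S$. □

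A function with $|\Delta v|\le S\nu$ is locally the sum of a harmonic function and a difference of bounded potentials. Every point is therefore a Lebesgue point, and we always use the Lebesgue values. This applies to $w_0$, $w$, and the elements of $\mathcal U$. The *illuminated set* is

$$D^*=\{x\in D:\ u_l(x)\ne0\text{ for some }l\}.$$

We write $\mu_E$ for the restriction of $\mu$ to $E$. A compact set $E\subset D^*$ is *regular* if $\inf_Ew_0>0$, if $E$ is the support of $\mu_E$, and if

$$\epsilon(r):=\sup_{x\in E}\int_{B_r(x)}\log\frac1{|x-\xi|}\,d\nu(\xi)\longrightarrow0\quad(r\to0). \tag{3.1}$$

For such a set, $\mu_E\le C\nu$.

**LEMMA 3.2.** *Countably many regular sets cover $\mu$-almost all of $D^*$.*

*Proof.* We first show that $u_l=0$ q.e. on $\{w_0=0\}$, using a logarithmic estimate as in [3]. Let $z\in H^1_0(O)\cap L^2_\mu$ be real and bounded. Testing the equation of $w_0$ with $z^2/(w_0+\eta)$ bounds $\int z^2|\nabla w_0|^2/(w_0+\eta)^2$ independently of $\eta>0$. Thus $z\nabla w_0/w_0\in L^2(\{w_0>0\})$.

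Consequently, if $v\in\mathcal V_\mu$ is bounded in $O$, then $v(1-w_0/\eta)^+$, extended by zero, converges in $\mathcal V_\mu$ to $v^\circ=1_{\{w_0=0\}}v$, and $\nabla v^\circ=1_{\{w_0=0\}}\nabla v$. Hence

$$a_\mu(u_l^\circ,v)=a_\mu(u_l,v^\circ)=0.$$

Such $v$ are dense in $\mathcal V_\mu$, so $u_l^\circ=0$ by Hypothesis 1.

The sets $D^*\cap\{w_0\ge1/i\}$ therefore cover $\mu$-almost all of $D^*$, and each has finite measure. The integral in (3.1) tends to zero at every $x$. Egorov's theorem and inner regularity give compact subsets on which it does so uniformly, and which exhaust the measure. We replace each subset by the support of the restriction of $\mu$ to it. □

We now fix a regular set $E$. When a point $x\in E$ is under consideration, we take it as the origin of $\mathbb R^2=\mathbb C$ and write $B_t=B_t(x)$ and $S_v(t)=\sup_{B_t}|v|$. All radii are smaller than a number $r_0\le1/4$ depending on $E$. The next three propositions are proved in sections 5.2–5.4.

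**PROPOSITION 3.3.** *Let $x\in E$, and let $v$ be a bounded wave in $B_r$.*

(a) *If $m\ge1$ and $S_v(t)=o(t^{m-1})$, then $S_v(t)\le C_m(t/r)^mS_v(r)$ for $t\le r$. The constant is independent of $x$, $r$, and $v$.*

(b) *If $m\ge0$ and $S_v(t)=O(t^m)$, there is a homogeneous harmonic polynomial $P$ of degree $m$, possibly zero, such that*

$$\operatorname{avg}_{B_t}|v-P|=o(t^m),\qquad v(y)=P(y)+o(|y|^m)\quad(y\in E).$$

*When $P\ne0$, we say that $v$ has order $m$ and leading polynomial $P$.*

(c) *Fix $x$ and $q\ge1$. There are finitely many waves $e_a$ near $x$, of orders $|a|<q$, and linear forms $\gamma_a$ such that, for all small $r$ and all $v$,*

$$|\gamma_a(v)|\le Cr^{-|a|}S_v(r),\qquad \sup_{B_t}\Big|v-\sum_a\gamma_a(v)e_a\Big|\le C\Big(\frac tr\Big)^qS_v(r)\quad(t\le r).$$

*One of these waves, $e_0$, satisfies $e_0(x)=1$ and $\gamma_a(e_0)=\delta_{a0}$.*

We set $\ell(t)=\frac1{2\pi}\log(3\operatorname{diam}O/t)$.

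**PROPOSITION 3.4.** (a) *There is a symmetric kernel $G$ on $E\times E$, with $|G(s,t)|\le C\ell(|s-t|)$, such that for bounded real $f$,*

$$\Re R(f\mu_E)=\int G(\cdot,t)f(t)\,d\mu_E(t)\quad\mu_E\text{-a.e.}$$

(b) *Let $x,y\in E$, $r=|y-x|>0$, and $L=\frac1{2\pi}\log\frac1r$. Let $\alpha=f\mu_E$, with $f$ bounded, be a probability measure carried by $B_{r/4}(y)$. Then, uniformly in $\alpha$,*

$$\operatorname{avg}_{B_{r/2}(x)}|\Re R\alpha-L|=o(L)\quad(y\to x).$$

**PROPOSITION 3.5.** *Assume only Hypothesis 1. Let $v\not\equiv0$ be a wave in $\Omega$, and let $x\in D$ satisfy $w_0(x)>0$. Then $S_v(t)=O(t^M)$ cannot hold for every $M$.*

If $P=0$ in Proposition 3.3(b), then (2.3) and part (a) give $S_v(t)=O(t^{m+1})$. By Proposition 3.5, every nonzero element of $\mathcal U$ thus has a finite order at every point of $E$.

Part (b) with $m=0$ shows that waves are continuous on $E$. Since $E$ is the support of $\mu_E$, Proposition 2.1 gives $g=0$ everywhere on $E$. Applying part (a) with $m=1$ to $\kappa(s,\cdot)$ at $s$, we obtain

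$$|\kappa(s,t)|\le C|s-t|\quad(s,t\in E). \tag{3.2}$$

### 3.2. The kernel near the diagonal.

At $x\in E$, choose the basis $(v_b)$ adapted to the filtration of $\mathcal U$ by order of vanishing. Let $d_b$ be the order of $v_b$. The leading polynomials $P_b$ are then linearly independent. Set

$$m(x)=\min\{d_b+d_c:A_{bc}\ne0\},\qquad P_x(\xi,\xi')=\sum_{d_b+d_c=m(x)}A_{bc}P_b(\xi)P_c(\xi').$$

The integer $m(x)$ is defined by Hypothesis 3. The polynomial $P_x$ is nonzero, symmetric, and harmonic in each variable. Since $g(x)=0$, we have $m(x)\ge1$. Let $E_m=\{x\in E:m(x)=m\}$.

A unit vector $\theta$ is a *limit direction* of a set $Z$ at $x$ if there are points $y_i\in Z\setminus\{x\}$ with $y_i\to x$ and $(y_i-x)/|y_i-x|\to\theta$.

**LEMMA 3.6.** *Suppose that every unit vector is a limit direction of $E_m$ at $x\in E_m$. Then $m=2q$ is even and*

$$P_x(\xi,\xi')=\Re\big(c_*(\xi-\xi')^{2q}\big)\quad\text{for some }c_*\in\mathbb C\setminus\{0\}. \tag{3.3}$$

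*Proof.* Let $y_i\in E_m$ satisfy $r_i=|y_i|\to0$ and $y_i/r_i\to\theta$. The basis adapted to $y_i$ shows that the wave $\kappa(y_i,\cdot)$ is $O(t^m)$ on $B_t(y_i)$ as $t\to0$. The basis adapted to $x$ shows that it is bounded by $Cr_i^m$ on $B_{r_i}(y_i)$. By Proposition 3.3(a), it is bounded by $Ct^m$ on $B_t(y_i)$ for $t\le r_i$, with $C$ independent of $i$.

By Proposition 3.3(b), $r_i^{-m}\kappa(y_i,r_i\,\cdot)$ converges in $L^1_{\rm loc}$ to $P_x(\theta,\cdot)$. Hence $P_x(\theta,\cdot)$ vanishes to order at least $m$ at $\theta$. This holds for every $\theta$. By homogeneity, $P_x(\xi,\xi+\zeta)$ has no term of degree less than $m$ in $\zeta$. Its total degree is $m$, so it equals the harmonic polynomial $P_x(0,\zeta)$. Symmetry forces $m$ to be even. □

### 3.3. Variation of the design.

**LEMMA 3.7.** *Suppose that (3.3) holds at $x\in E$, and let $\theta$ be a limit direction of $E$ at $x$. Then*

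$$\Lambda:=(-1)^q\binom{2q}{q}\Re(c_*\theta^{2q})\le0.$$

*Proof.* Assume that $\Lambda>0$. We contradict (2.4) by varying $\mu$ near finitely many points whose distances to $x$ are of very different sizes.

Let $P^{(d)}$ be the part of $P_x$ of degree $d$ in the second variable. Then $P^{(q)}(\theta,\theta)=\Lambda$ and $P^{(d)}(\theta,\theta)=P^{(2q-d)}(\theta,\theta)$. Since $P_x(\theta,\theta)=0$,

$$\sum_{d<q}P^{(d)}(\theta,\theta)=-\Lambda/2. \tag{3.4}$$

*Step 1: one point.* For $y\in E\setminus\{x\}$ near $x$, set $r=|y|$ and $L=\frac1{2\pi}\log\frac1r$. For $0<\eta<r/4$, let $\alpha_y$ be the restriction of $\mu_E$ to $B_\eta(y)$, normalized to have mass one. The function $z_y=\Re R\alpha_y$ is a wave in $B_{r/2}$. By Proposition 3.4(b) and (2.3), $z_y-Le_0=o(L)$ uniformly on $B_{r/4}$. Proposition 3.3(c) then gives

$$\gamma_a(z_y)=L\delta_{a0}+o(L)\,r^{-|a|}.$$

This estimate and the others in this step are uniform in $\eta$.

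Write $\kappa(y,\cdot)=\sum_c\kappa_c(y)v_c$, so that $|\kappa_c(y)|\le Cr^{2q-d_c}$. The part of low order of the product $z_y\kappa(y,\cdot)$ is

$$T_y=\sum_{|a|+d_c<q}\gamma_a(z_y)\kappa_c(y)\,e_av_c .$$

It belongs to the finite-dimensional space $\mathcal F=\operatorname{span}\{e_av_c:|a|+d_c<q\}$, which does not depend on $y$ or $\eta$.

The term with indices $a,c$ is bounded on $B_t$ by $CLr^{2q}(t/r)^{|a|+d_c}$. Together with the remainder estimate of Proposition 3.3(c), this gives

$$|z_y\kappa(y,\cdot)-T_y|\le CLr^qt^q\quad\text{on }B_t,\quad t\le r/4, \tag{3.5}$$

$$|T_y|\le CLr^{q+1}t^{q-1}\quad\text{on }B_t,\quad t\ge r\text{ small}. \tag{3.6}$$

At the point $y$ itself, the terms with $a\ne0$ contribute $o(Lr^{2q})$. By Proposition 3.3(b) and (3.4),

$$T_y(y)=-\tfrac12Lr^{2q}(\Lambda+o(1))\quad\text{as }r\to0,\ y/r\to\theta. \tag{3.7}$$

*Step 2: several points.* Let $N=\dim\mathcal F+1$. Take $y_1,\dots,y_N\in E$, with associated numbers $r_i$ and $L_i$, such that $r_{i+1}<r_i/8$. Use the same $\eta<r_N/4$ for all of them, and define

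$$M_{ij}=\frac{\mathcal E(\alpha_{y_i},\alpha_{y_j})-\int T_{y_i}\,d\alpha_{y_j}-\int T_{y_j}\,d\alpha_{y_i}}{(L_iL_j)^{1/2}\,r_i^qr_j^q}.$$

By Proposition 3.4(a), $\mathcal E(\alpha_{y_i},\alpha_{y_j})=\iint G\kappa\,d\alpha_{y_i}d\alpha_{y_j}$.

Let $\eta\to0$ with the points fixed. For $i=j$, this double integral tends to zero by (3.2). Also $\int T_{y_i}d\alpha_{y_i}-T_{y_i}(y_i)\to0$, since the coefficients of $T_{y_i}$ are bounded and waves are continuous on $E$. By (3.7), $M_{ii}$ is as close to $\Lambda$ as we wish if $r_i$ and $|y_i/r_i-\theta|$ are small and $\eta$ is then taken small.

For $i<j$, the kernel $G$ is bounded on the product of the supports. The continuity of $\kappa$ on $E\times E$ gives

$$\mathcal E(\alpha_{y_i},\alpha_{y_j})=\int z_{y_i}\kappa(y_i,\cdot)\,d\alpha_{y_j}+o(1).$$

By (3.5) and (3.6),

$$\limsup_{\eta\to0}|M_{ij}|\le C\Big(\frac{L_i}{L_j}\Big)^{1/2}+C\Big(\frac{L_j}{L_i}\Big)^{1/2}\frac{r_j}{r_i}.$$

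The right side tends to zero as $r_j\to0$ with $r_i$ fixed. We can therefore choose $y_1,\dots,y_N$ and $\eta$, in this order, so that the symmetric matrix $M$ satisfies $M\ge\frac\Lambda2I$. The radius $r_1$ can be arbitrarily small.

*Step 3: the contradiction.* Since $N>\dim\mathcal F$, there is a unit vector $\lambda\in\mathbb R^N$ such that the variation

$$\sigma=\sum_i\lambda_iL_i^{-1/2}r_i^{-q}\,\alpha_{y_i}$$

annihilates $\mathcal F$. It annihilates each $T_{y_i}$, so $\mathcal E(\sigma,\sigma)=\lambda^TM\lambda\ge\Lambda/2$.

Now let $z$ be a wave in $O$ with $|z|\le1$. By Proposition 3.3(c), $zv_b$ differs from an element of $\mathcal F$ by at most $Ct^q$ on $B_t$. Hence $[\sigma]\le CNL_1^{-1/2}$. This contradicts (2.4) when $r_1$ is small. □

### 3.4. The structure theorem.

**THEOREM 3.8.** *Let $\mu$ be a design satisfying Hypotheses 1–3. There are countably many Lipschitz graphs $\mathcal C_i$, each in its own orthonormal coordinates, such that*

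$$\mu\Big(D^*\setminus\bigcup_i\mathcal C_i\Big)=0.$$

*Moreover, the fields $u_l$ solve the state problem for the design $\mu_{D^*}+\infty_{D\setminus D^*}$, which consists of a measure on these graphs and of solid metal.*

*Proof.* Let $E$ be regular and $x\in E_m$. Suppose that every unit vector is a limit direction of $E_m$ at $x$. By Lemmas 3.6 and 3.7, $\Re(c_*\theta^{2q})$ does not change sign on the unit circle. This is impossible, since $c_*\neq0$ and $q\ge1$.

We finish with the classical contingent argument [15, Chapter IX]. Each $x\in E_m$ admits an open cone $K$, with rational bounding angles, and an integer $i$ such that

$$E_m\cap(x+K)\cap B_{1/i}(x)=\emptyset .$$

Group the points according to $(K,i)$, and divide each group into countably many pieces of diameter less than $1/i$. Two points $x,y$ in the same piece satisfy $y-x\notin K\cup(-K)$. Each piece is therefore contained in a Lipschitz graph over the line perpendicular to the axis of $K$. Lemma 3.2 gives the first assertion.

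The energy space of the new design consists of the elements of $\mathcal V_\mu$ that vanish q.e. on $D\setminus D^*$. It contains the $u_l$, and the two bilinear forms agree on it. This proves the second assertion. □

The theorem makes no claim about the boundary of the solid part. Hypothesis 3 cannot be omitted: any well-posed design, with state $u_*$, minimizes the cost $\|u-u_*\|^2_{L^2(\Gamma)}$, and then $p=0$.

## 4. Examples.

### 4.1. Transmission through a junction.

Take $n=1$ and $J(u)=-\sum_i|S_i(u)|^2$, where the finitely many transmission coefficients $S_i$ are continuous linear forms on $H^{1/2}(\Gamma)$. Assume that the excitation $h$ and the forms $S_i$ vanish on an open arc $\Gamma_*\subset\Gamma_1$. In the T-shaped junction of [16], the artificial absorbing boundary contains such an arc.

**COROLLARY 4.1.** *In this setting, the conclusion of Theorem 3.8 holds for every design that satisfies Hypotheses 1 and 2 and has $j(\mu)\ne0$.*

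*Proof.* Since $\Re\langle F,u\rangle=2J(u)\ne0$, both $u$ and $p$ are nonzero. Suppose that $\kappa\equiv0$. This means that

$$\Re u\cdot\Re p+\Im u\cdot\Im p=0$$

in the symmetric algebra of $\mathcal U$, which is a polynomial ring. Either $\Re u$ and $\Im u$ are linearly dependent, or unique factorization gives $p=\mathrm itu$ with $t\ne0$ real. Thus $\bar u$ is a multiple of $u$ or of $\bar p$.

Both $u$ and $\bar p$ satisfy $\partial_nv=\mathrm i\beta v$ on $\Gamma_*$, so $\bar u$ does too. Hence $u$ has zero Cauchy data on $\Gamma_*$ and vanishes in the connected set $\Omega\setminus D$. Hypothesis 1 gives $u=0$, a contradiction. So Hypothesis 3 holds. □

Suppose in addition that $k^2$ is below the first Dirichlet eigenvalue of $D$ and that some design transmits a nonzero power. By Proposition 5.1, an optimal design then exists, and the corollary applies to every optimal design.

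### 4.2. An optimal fence.

Let $\Omega$ be a disc centered at the origin whose first Dirichlet eigenvalue exceeds $k^2$. Let $\Gamma_1=\Gamma$ and $\beta=k$. Let $D$ be a smaller concentric closed disc, and let $I=D\cap\{x_2=0\}$.

**PROPOSITION 4.2.** *Let $\mu_*$ be a finite nonnegative measure on $I$ with bounded logarithmic potential. There are an excitation and a quadratic cost for which $\mu_*$ is the unique minimizer among all designs. Hypotheses 1–3 hold, and $D^*=D$.*

*Proof.* Hypothesis 1 holds for all designs by Proposition 5.1. Let $v_0$ be the wave for $\mu_*$ that equals $1$ on $\Gamma$. It is nonnegative by coercivity. If $U$ is the Green potential of $\mu_*$ in $\Omega$, then $e^{-U}$ is a subsolution for $-\Delta+\mu_*$. Hence $v_0\ge e^{-U}$ is bounded below by a positive constant.

The function $v_1=\sin kx_2$ vanishes in $\Omega$ exactly on the horizontal diameter, so it is also a wave for $\mu_*$. Set $u_*=v_0+\mathrm iv_1$ and $h=\partial_nu_*-\mathrm iku_*$.

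Let $Q_0(v)=\int_\Omega(|\nabla v|^2-k^2v^2)$, and let $Hv$ be the solution of the free Helmholtz equation with the same trace as $v$. Define

$$J(u)=\int_\Gamma\Im u\;\Im(h+\mathrm iku)-Q_0(H\Im u)+\int_\Gamma|u-u_*|^2 .$$

Let $u$ be the state of a design $\mu$, and let $v=\Im u$. The first integral is $\int_\Gamma v\,\partial_nv=Q_0(v)+\int v^2d\mu$. Therefore

$$j(\mu)=Q_0(v-Hv)+\int v^2\,d\mu+\int_\Gamma|u-u_*|^2 .$$

All three terms are nonnegative, and they vanish for $\mu_*$.

Conversely, if $j(\mu)=0$, then $v=Hv=v_1$, so $\mu$ is carried by $I$. The difference $u-u_*$ has zero Cauchy data on $\Gamma$ and hence vanishes on $\Omega\setminus I$. Thus $v_0\in L^2_\mu$, the measure $\mu$ is finite, and

$$v_0\mu=\Delta v_0+k^2v_0=v_0\mu_* .$$

This proves uniqueness. Differentiating $J$ at $u_*$ gives $F=\mathrm i(\partial_nv_1-\mathrm ikv_1)$. Hence $p=\mathrm iv_1$ and $g=\sin^2kx_2\not\equiv0$. □

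When $\mu_*$ is length measure on $I$, the optimum is a fence and no ordinary obstacle is optimal. One may also take the middle-thirds Cantor measure. The measure in Theorem 3.8 therefore need not have a density with respect to length.

## 5. Appendix.

### 5.1. Existence of an optimal design.

We use the compactness theorem for relaxed Dirichlet problems [7, 8] in the following form. Every sequence of designs has a subsequence $(\mu_i)$ and a limit design $\mu$ with this property: if $-\Delta v_i+\mu_iv_i=f_i$ in $\Omega$, $v_i\rightharpoonup v$ in $H^1(\Omega)$, and $f_i\to f$ in $L^2(\Omega)$, then $-\Delta v+\mu v=f$.

**PROPOSITION 5.1.** *If $k^2$ is less than the first Dirichlet eigenvalue of the interior of $D$, then every design satisfies Hypothesis 1, and $j$ attains its minimum.*

*Proof.* If $a_\mu(u,\cdot)=0$, the imaginary part of $a_\mu(u,\bar u)$ shows that $u=0$ on $\Gamma_1$. Then $\partial_nu=0$ there too, so $u=0$ outside $D$. The eigenvalue assumption gives $u=0$.

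Apply the compactness theorem to a minimizing sequence. For each excitation, the states satisfy $\|u_i\|_{H^1}\le C(1+\|u_i\|_{L^2})$. They are bounded, since otherwise $u_i/\|u_i\|_{L^2}$ would have a nonzero limit point solving the homogeneous problem. Hence they converge weakly to the state $u$ of $\mu$.

Near $\Gamma$, the difference $u_i-u$ solves a fixed homogeneous boundary value problem and tends to zero in $L^2$. By Caccioppoli's inequality, its trace tends to zero in $H^{1/2}(\Gamma)$. Thus $j(\mu_i)\to j(\mu)$. □

### 5.2. The local expansions.

We prove Proposition 3.3 by the method of Hartman and Wintner [9].

Call a circle centered at $x\in E$ *good* if $w\ge\frac12\inf_Ew$ on it. The representation of $w$ by the potential of $\nu$ gives

$$\frac1t\int_{B_{2t}}|\nabla w|\le Ct+C\int\min\Big(1,\frac t{|\xi|}\Big)\,d\nu(\xi),$$

which tends to zero uniformly in $x\in E$. Since $\Delta w\ge-1$, the mean of $w$ on a circle of radius at most $2t$ is at least $w(x)-t^2$. For small $r_0$ and every $t\le r_0$, there is therefore a good circle with radius in $(t,2t)$.

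Write $S=S_v$. Lemma 3.1, applied inside good circles, gives $|\Delta v|\le CS(2t)\nu$ on $B_t$. Hence

$$d|\Delta v|(\xi)\le CS(4|\xi|)\,d\nu(\xi)\quad\text{on }B_{r/4}. \tag{5.1}$$

For $m\ge1$, let $K_m(s)=\min(s^{m-1},s^m)$ and

$$N_m(y,\xi)=\frac1{2\pi}\Big(\log\Big|1-\frac y\xi\Big|+\sum_{i=1}^{m-1}\frac1i\Re\frac{y^i}{\xi^i}\Big).$$

Separating the cases $|\xi|\ge2|y|$ and $|\xi|<2|y|$, we find for $|y|,|\xi|\le1/4$ that

$$|N_m(y,\xi)|\le CK_m\Big(\frac{|y|}{|\xi|}\Big)\log\frac1{|\xi|}+C\,1_{\{|y-\xi|<|y|/2\}}\log\frac{|y|}{|y-\xi|}, \tag{5.2}$$

$$\operatorname{avg}_{B_t}|N_m(\cdot,\xi)|\le CK_m\Big(\frac t{|\xi|}\Big)\log\frac1{|\xi|}. \tag{5.3}$$

Suppose that $S(t)=O(t^{m-1})$. Then $v=h+V$ in $B_{r/4}$, where $h$ is harmonic and

$$V(y)=\int_{B_{r/4}}N_m(y,\xi)\,d(\Delta v)(\xi).$$

We have $t^{1-m}K_m(t/|\xi|)|\xi|^{m-1}=\min(1,t/|\xi|)$. By (5.1), (5.3), and dominated convergence, $\operatorname{avg}_{B_t}|V|=o(t^{m-1})$. For $y\in E$, the last term in (5.2) contributes at most $C|y|^{m-1}\epsilon(|y|)$, so $V(y)=o(|y|^{m-1})$ as well. The Taylor series of $h$ starts at degree $m-1$ or higher. This proves (b), with $m-1$ in place of $m$.

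If $S(t)=o(t^{m-1})$, that series starts at degree $m$ or higher. For $0<\delta<r$, set

$$\omega(t)=t^{m-1}\max(t,\delta),\qquad A_\delta=\sup_{t\le r}S(t)/\omega(t)<\infty .$$

We have $K_m(t/s)\,\omega(s)\le\omega(t)$ and $\omega(4s)\le4^m\omega(s)$. Therefore, for $t\le r/4$,

$$\operatorname{avg}_{B_t}|V|\le C\epsilon(r)A_\delta\,\omega(t),$$

$$\operatorname{avg}_{B_t}|h|\le C(t/r)^m\operatorname{avg}_{B_{r/4}}|h|\le C\big(r^{-m}S(r)+\epsilon(r)A_\delta\big)\omega(t).$$

Using (2.3) for $t\le r/8$ and the monotonicity of $S$ for $t>r/8$, we get

$$A_\delta\le Cr^{-m}S(r)+C\epsilon(r)A_\delta .$$

For $r$ below a threshold depending on $m$ and $E$, the last term is absorbed, and letting $\delta\to0$ gives (a). Larger $r\le r_0$ only change the constant.

For (c), a wave $e_0$ with $e_0(x)=1$ exists because $x\in D^*$. The case $q=1$ follows from (a), with $\gamma_0(v)=v(x)$. To pass from $q$ to $q+1$, add waves of order $q$ whose leading polynomials form a basis of those that occur for waves near $x$. The polynomial of degree $q$ given by (b) for the previous remainder has norm at most $Cr^{-q}S(r)$. Subtract the corresponding combination of the new waves and apply (a). □

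### 5.3. The Green function.

We prove Proposition 3.4. Let $R_0$ and $U$ be the solution operators of $-\Delta+\mu$ and $-\Delta$ in $O$, with zero boundary values. By (2.2), every nonnegative measure $\alpha\in H^{-1}(O)$ satisfies

$$0\le R_0\alpha\le U\alpha\le\int\ell(|\cdot-t|)\,d\alpha(t). \tag{5.4}$$

The symmetry of $R$ and its bound from $L^2(\Omega)$ to $L^\infty(O)$ give $\|R(f\mu_E)\|_{L^2(\Omega)}\le C\int|f|\,d\mu_E$. Interior estimates give the same bound for $R(f\mu_E)$ on $\partial O$. The difference $(R-R_0)(f\mu_E)$ solves $-\Delta z+\mu z=k^2R(f\mu_E)$ in $O$, so (2.2) yields

$$\sup_O|(R-R_0)(f\mu_E)|\le C\int|f|\,d\mu_E. \tag{5.5}$$

The symmetric set function $(A,B)\mapsto\int_A\Re R(1_B\mu_E)\,d\mu_E$ is thus dominated by the finite measure $C\ell(|s-t|)\,d\mu_E(s)\,d\mu_E(t)$. It extends to a signed measure on $E\times E$, and the Radon–Nikodym theorem gives (a).

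For (b), we need a lower bound. Let $\pi$ be the uniform probability measure on a good circle $\Sigma$ about $x$, of small radius $\eta$. Set $z=R_0\pi$ and $\lambda=\Delta z+\pi\ge0$. By (5.4), $z(\xi)\le\ell(\max(\eta,|\xi|))$.

Outside a good circle of radius $t\ge\eta$, Lemma 3.1 gives $z\le C\ell(t)w$ and $\lambda\le C\ell(t)\nu$. Applied on both sides of $\Sigma$, it gives $z\le C\ell(\eta)w$ throughout $O$. The nonnegative function $2C\ell(\eta)w-z$ is positive on $\Sigma$, and (2.2) for this function gives $\lambda\le2C\ell(\eta)\nu$ in $O$. Together these estimates show that $d\lambda\le C\ell(|\xi|)\,d\nu$, with $C$ independent of $\Sigma$.

Since $z=U\pi-U\lambda$, for quasi every $s\in E$ with $|s|>\eta$ we have

$$z(s)\ge\frac1{2\pi}\log\frac1{|s|}-C-C\int\ell(|\xi-s|)\,\ell(|\xi|)\,d\nu(\xi).$$

One of $|\xi|$ and $|\xi-s|$ is at least $|s|/2$. For small $\delta$ and $|s|<\delta/2$, splitting the integral at $|\xi|=\delta$ therefore bounds it by $C\epsilon(2\delta)\ell(|s|/2)+C_\delta$. So it is $o(\log(1/|s|))$, and

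$$\int R_0\alpha\,d\pi=\int z\,d\alpha\ge L-o(L).$$

The function $R_0\alpha$ is subharmonic in $B_{r/2}$. Letting $\eta\to0$, we find that its mean on this disc is at least $L-o(L)$. By (5.4), it is at most $L+C$ there. Hence $\operatorname{avg}_{B_{r/2}}|R_0\alpha-L|=o(L)$, and (5.5) gives (b). □

### 5.4. The unique continuation property.

We prove Proposition 3.5. Dividing by a positive function and introducing a conjugate function is a classical planar method (see [1]). Removing discs on which the solution does not vanish is an idea from [11]. Here the divisor $w$ may vanish, and the conjugate function takes its values in a circle.

Suppose that $S_v(t)=O(t^M)$ for every $M$. By Lemma 3.1, $|v|\le Cw$ in $O$. All functions below are real.

*Step 1: a finite-dimensional obstruction.* Let

$$Q(y,z)=\int_O(\nabla y\cdot\nabla z-k^2yz)\,dx+\int yz\,d\mu .$$

For $h\in C_c^\infty(O)$, the equation of $v$ gives

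$$Q(vh,vh)=\int v^2|\nabla h|^2. \tag{5.6}$$

Let $X$ be the closure of the functions $vh$ in $H^1_0(O)\cap L^2_\mu$. On $X$, the form $Q$ is nonnegative and is a compact perturbation of the scalar product. Its kernel $X_0$ thus has finite dimension $d$. A continuous linear form $T$ on $X$ that vanishes on $X_0$ satisfies $|T(z)|\le CQ(z,z)^{1/2}$. By (5.6), it has a representation

$$T(vh)=\int v\,b_0\cdot\nabla h,\qquad b_0\in L^2(O)^2. \tag{5.7}$$

The elements of $X$ vanish a.e. on $\{v=0\}$. Around almost every point $a$, there are arbitrarily small circles on which $v$ and the elements of a basis of $X_0$ are uniformly close to their values at $a$. Indeed, this holds at the common Lebesgue points of these functions and their gradients. Among such points, choose $a_1,\dots,a_d\ne x$ with $v(a_i)\neq0$ whose evaluations form a basis of the dual of $X_0$.

We obtain small circles $\Sigma_i$ about the $a_i$, bounding disjoint closed discs in $O\setminus\{x\}$. On each of them, $v$ has constant sign and is bounded away from zero. The forms $T_i(z)=\operatorname{avg}_{\Sigma_i}(z/v)$ are continuous on $X$ and restrict to a basis of the dual of $X_0$. Let $O'$ be $O$ with these discs removed.

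*Step 2: the conjugate function.* On $X_0$, the form $Q(w,\cdot)$ is a linear combination of the $T_i$. We perturb $w$ to make the coefficients rational. For $f\in L^\infty(O)$, the function $y=\Re Rf$ satisfies $|y|\le Cw$ by Lemma 3.1, and $Q(y,z)=\int fz$ on $X$. These forms span the dual of $X_0$. Adding a small combination of such functions to $w$, we obtain $\tilde w$ with

$$\tfrac12w\le\tilde w\le\tfrac32w,\qquad Q(\tilde w,\cdot)=\sum_im_iT_i\ \text{ on }X_0,\qquad m_i\in\mathbb Q .$$

Apply (5.7) to $T=Q(\tilde w,\cdot)-\sum m_iT_i$. Since $Q(v,\tilde wh)=0$, we have $Q(\tilde w,vh)=\int(v\nabla\tilde w-\tilde w\nabla v)\cdot\nabla h$. The field

$$Y=\tilde w\nabla v-v\nabla\tilde w+vb_0\in L^2(O)^2$$

therefore satisfies

$$\int_OY\cdot\nabla h=-\sum_im_i\operatorname{avg}_{\Sigma_i}h\qquad(h\in H^1_0(O)). \tag{5.8}$$

Choose $\tau>0$ such that all $m_i\in\tau\mathbb Z$. In $O'$, the field $Y$ is divergence free and its fluxes belong to $\tau\mathbb Z$. Hence $Y=(\partial_2\Psi,-\partial_1\Psi)$ for some $\Psi\in H^1(O';\mathbb R/\tau\mathbb Z)$.

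On $\{w>0\}$, set

$$s=v/w,\qquad W=\nabla v-s\nabla w,\qquad b=\frac{\tilde w}w\nabla w-\nabla\tilde w+b_0,\qquad\mathcal J=\frac{W\cdot Y}w,$$

and set all four equal to zero elsewhere. Then $s$ is bounded, $W$ and $b$ are in $L^2$, and $Y=\tilde wW+swb$. It follows that

$$|Y|\le Cw(|W|+|s||b|),\qquad|W|^2\le4\mathcal J+4s^2|b|^2. \tag{5.9}$$

The function $\mathcal J$ plays the role of the Jacobian of $(s,\Psi)$. Since $s$ need not be in $H^1$, we use $s_\eta=v/\max(w,\eta)$. We have $\nabla s_\eta=W/w$ on $\{w>\eta\}$ and $w|\nabla s_\eta|\le C(|\nabla v|+|\nabla w|)$. With (5.9), this justifies the limits $\eta\to0$ below by dominated convergence.

*Step 3: a degree estimate.* By Hypothesis 1, $v$ is not identically zero in the connected set $\Omega\setminus D$. There it solves the free Helmholtz equation, so the points where $v=|\nabla v|=0$ are isolated. Choose $\zeta\in C_c^\infty(O)$, with $0\le\zeta\le1$ and $\zeta=1$ near $D$, such that $\operatorname{supp}\nabla\zeta$ avoids these points. Then choose $s_0>0$ such that $|s|>s_0$ on every $\Sigma_i$ and $\nabla s\ne0$ on $\operatorname{supp}\nabla\zeta\cap\{|s|\le s_0\}$. By the coarea formula,

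$$\int_{\operatorname{supp}\nabla\zeta}\varphi(s)\,dx\le C\int_{\mathbb R}\varphi\qquad\text{for }\varphi\ge0\text{ supported in }[-s_0,s_0]. \tag{5.10}$$

We claim that every smooth $\chi\ge0$ on the cylinder $\mathbb R\times\mathbb R/\tau\mathbb Z$, supported in $\{|s|<s_0\}$, satisfies

$$\Big|\int_{O'}\zeta\,\chi(s,\Psi)\,\mathcal J\,dx\Big|\le C\iint\chi . \tag{5.11}$$

Write $\chi(s,\psi)=\chi_0(s)+\partial_\psi\chi_1(s,\psi)$, where $\chi_0$ is the mean in $\psi$ and $|\chi_1|\le\tau\chi_0$.

The function $\chi_1(s_\eta,\Psi)$ vanishes on the circles for small $\eta$, so it extends by zero to an element of $H^1(O)$. With $\{f,f'\}=\partial_1f\,\partial_2f'-\partial_2f\,\partial_1f'$, integration by parts gives

$$\int_{O'}\zeta\,\partial_\psi\chi_1(s_\eta,\Psi)\,\nabla s_\eta\cdot Y=\int_{O'}\zeta\,\{s_\eta,\chi_1(s_\eta,\Psi)\}=-\int_{O'}\chi_1(s,\Psi)\,\{s,\zeta\}.$$

By (5.10), the absolute value is at most $C\int\chi_0$.

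Next let $\chi_2(s)=\int_{-\infty}^s\chi_0$. The function $\chi_2(s_\eta)$ is constant on each circle. Extend it by these constants into the discs, and use its product with $\zeta$ in (5.8). This gives

$$\Big|\int_{O'}\zeta\,\chi_0(s_\eta)\,\nabla s_\eta\cdot Y\Big|\le C\sup\chi_2=C\int\chi_0 .$$

Adding the two estimates and letting $\eta\to0$ proves (5.11).

*Step 4: a capacity estimate.* By (5.6), the norms of $\nabla v$ and $Y$ in $L^2(B_r)$ decay faster than every power of $r$. Lift $\Psi$ to a real function near $x$. By Poincaré's inequality, after adding a constant to $\Psi$, the same decay holds for $\|\Psi\|_{L^2(B_r)}$.

Fix $M\geq 1$, and set $\delta=r^M$ for small $r$. Let $\rho$ be the distance to $(0,0)$ on the cylinder. Choose a smooth function $0\le\Phi\le1$, equal to $1$ for $\rho\le\delta$ and to $0$ for $\rho\ge\sqrt\delta$, with $|\nabla\Phi|\le C/(\rho\log(1/\delta))$. Then $\chi=|\nabla\Phi|^2$ satisfies

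$$\iint\chi\le\frac C{\log(1/\delta)},\qquad s^2\chi\le\frac C{\log^2(1/\delta)} .$$

Let $f_\eta=\zeta\,\Phi(s_\eta,\Psi)$, extended by zero into the discs. Testing the equation of $w_0$ with $w_0f_\eta^2$ gives

$$\int|\nabla(w_0f_\eta)|^2\le\int w_0^2|\nabla f_\eta|^2\le\int w^2|\nabla f_\eta|^2 .$$

Let $\eta\to0$. By (5.9)–(5.11), the limit $z=w_0\zeta\,\Phi(s,\Psi)$, extended by zero into the discs, belongs to $H^1_0(O)$ and

$$\int|\nabla z|^2\le C\int_{O'}\zeta\,\chi(s,\Psi)\big(|W|^2+s^2|b|^2\big)+C\sqrt\delta\le\frac C{M\log(1/r)} .$$

The constant is independent of $M$ and $r$. The planar inequality $|\operatorname{avg}_{B_r}z|^2\le C\log(1/r)\int|\nabla z|^2$ now gives

$$|\operatorname{avg}_{B_r}z|^2\le C/M .$$

On the other hand, $x$ is a Lebesgue point of $w$ and of $w_0$, and $w(x)>0$. The decay of $v$ and $\Psi$ shows that $\Phi(s,\Psi)=1$ on $B_r$ outside a set of area $o(r^2)$. Hence $\operatorname{avg}_{B_r}z\to w_0(x)$ as $r\to0$. We obtain $w_0(x)^2\le C/M$ for every $M$, which contradicts $w_0(x)>0$. □
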